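# Localization of nonbacktracking centrality in networks without short loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonbacktracking centrality was introduced to stop the weight of eigenvector centrality from collecting on hubs, and its failures are usually attributed to dense subgraphs. Here we determine how far it can localize when there are no short loops at all. For networks of girth at least $g$ whose leading nonbacktracking eigenvalue is at least a fixed $z>1$, we prove that the inverse participation ratio is at most $(1+o(1))/[(z^2-1)g^2]$ as $g\to\infty$, whatever the degrees. We construct networks of logarithmic girth that attain this order for every $z$, and attain the constant when $z^2$ is an integer. If degrees are bounded by $d$, there is a sharp threshold at $d=z^2+1$. At or below it, the weight must spread over a number of nodes exponential in $g$. Above it, any fixed fraction of the weight short of the whole can sit on a tree whose size is polylogarithmic in that of the network, and we find the smallest possible size to within a constant factor.

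## I. Introduction

A centrality measure is meant to compare all the nodes of a network, which it does poorly if it gives nearly all of its weight to a few of them. Martin, Zhang, and Newman [1] showed that eigenvector centrality has this defect. In a random graph of large mean degree $c$, a single hub of degree $d>c(c+1)$ captures a finite share of the leading eigenvector of the adjacency matrix. Their remedy uses the nonbacktracking matrix $\mathbf B$ [2,3]. Its leading eigenvalue $\lambda$ and nonnegative leading eigenvector $\mathbf v$ define the *nonbacktracking centrality* $\mathbf x$ through

$$
\lambda v_{j\to i}=\sum_{l\sim j,\ l\ne i}v_{l\to j},\qquad x_j=\sum_{i\sim j}v_{i\to j},\tag{1}
$$

where $\sim$ denotes adjacency. With the normalization $\sum_i x_i^2=1$, the *weight* of a set of nodes $T$ is $w(T)=\sum_{i\in T}x_i^2$ and the *inverse participation ratio* is $S=\sum_i x_i^4$.

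It was already noted in [1] that a clique can localize $\mathbf x$. One might conclude that the measure is immune to high degrees and vulnerable only to short loops. In this paper we find how much of that conclusion holds in the worst case. We fix $z>1$ and consider connected, simple, undirected networks that have $\lambda\ge z$ and girth at least $g$, meaning no loop shorter than $g$. Limits are taken as $g\to\infty$, and $C$ denotes constants depending only on fixed parameters. We prove three results.

(1) *Whatever the degrees,*

$$
\max_i x_i^2\le\frac{4+o(1)}{(1-z^{-2})\,g^2},\qquad S\le\frac{1+o(1)}{(z^2-1)\,g^2}.\tag{2}
$$

*Each bound is attained to within a constant factor for every $z$, and to within a factor $1+o(1)$ when $z^2$ is an integer.*

(2) *If all degrees are at most $z^2+1$, then every set $T$ of $t\ge1$ nodes has*

$$
w(T)\le C\,(1+\ln t)^2/g^2.\tag{3}
$$

(3) *If all degrees are at most a fixed integer $d>z^2+1$, and $\gamma=1-2\ln z/\ln(d-1)$, then*

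$$
w(T)\le C\,\frac{t^\gamma}{g^2},\qquad
S\le C\times\begin{cases}g^{-4}&\text{if }d<z^4+1,\\ g^{-4}\ln g&\text{if }d=z^4+1,\\ g^{-2/\gamma}&\text{if }d>z^4+1.\end{cases}\tag{4}
$$

*Conversely, fix $\epsilon>0$ and an integer $c$ with $1\le c<z$. For all large $g$ there is such a network, with degrees $c+1$ and $d$ only, in which a subtree of $O(g^{2/\gamma})$ nodes has weight at least $1-\epsilon$ and $S$ has the order shown.*

All of our examples have $\lambda\to z$ and $n=z^{(1+o(1))g}$ nodes. Thus the absence of short loops forces $S$ to zero, which is false for ordinary eigenvector centrality. Yet even at logarithmic girth, $S$ can be of order $1/\ln^2n$, far above the order $1/n$ of an evenly spread vector.

The results also bring back the square-law threshold of [1]. Suppose all degrees lie between $c+1$ and $d$, with $c\ge2$, so that $\lambda\ge c$. If $d\le c^2+1$ and the girth is logarithmic, then by (3) it takes $n^{\Omega(1)}$ nodes to hold half the weight. If $d>c^2+1$, we may choose $z$ slightly above $c$, and then a power of $\ln n$ nodes can hold 99% of it. This happens in networks where almost every node has degree $c+1$.

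## II. Bounds on localization

Previous studies of nonbacktracking localization have dealt with particular structures. Kawamoto [4] built localized eigenvectors from pairs of identical subgraphs. Pastor-Satorras and Castellano [5,6] examined power-law networks, dense cores, and overlapping hubs. Timár, Dorogovtsev, and Mendes [7] treated a finite subgraph in a tree-like host, where localization occurs when the subgraph has the larger eigenvalue.

For adjacency eigenvectors of *regular* graphs, Brooks and Lindenstrauss [8] proved that a fixed share of the weight requires a number of nodes exponential in the girth. Their bound was improved, and complemented by examples, in [9,10]. Le Masson and Sabri [11] give bounds for Schrödinger operators on irregular graphs in prescribed energy regions. These results do not cover the nonbacktracking centrality, which is simply constant on a regular graph, and result (3) shows that exponential spreading can fail for it.

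We begin with two standard identities. For adjacent $i$ and $j$, Eq. (1) gives

$$
x_j=\lambda v_{j\to i}+v_{i\to j},\qquad(\lambda^2-1)\,v_{j\to i}=\lambda x_j-x_i.\tag{5}
$$

Summing the second over $j\sim i$ gives $\mathbf H(\lambda)\mathbf x=0$, where

$$
\mathbf H(y)=(y^2-1)\mathbf I-y\mathbf A+\mathbf D\tag{6}
$$

is the Bethe Hessian [12], $\mathbf A$ is the adjacency matrix, and $\mathbf D$ is the diagonal matrix of degrees.

Let $h=\lfloor(g-1)/2\rfloor$. Two distinct nonbacktracking walks with the same endpoints contain a loop between them, so a nonbacktracking walk of length at most $h$ is determined by its endpoints. Given a node $o$, write $V_k$ for the shell of nodes at distance $k$ from it. For $1\le k\le h$, each $j\in V_k$ has a unique parent $j'\in V_{k-1}$, and if $k<h$ all its other neighbors are its children. Iterating (1) then gives

$$
\sum_{j\in V_k}\lambda^{1-k}v_{j\to j'}=x_o\qquad(1\le k\le h).\tag{7}
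$$

### A. Single nodes

We first show that every node satisfies

$$
x_o^2\le\frac1{1+(1-\lambda^{-2})h^2},\tag{8}
$$

which implies the first bound in (2).

We may assume $x_o\neq0$. Let $u_j=\lambda x_j-x_{j'}=(\lambda^2-1)v_{j\to j'}$. By (1), the values of $u$ on the children of $o$ sum to $(\lambda^2-1)x_o$. For $j\in V_k$ with $1\le k<h$, the values on the children of $j$ sum to $\lambda u_j$. Define

$$
E_0=(\lambda^2-1)x_o^2,\qquad E_k=\lambda\sum_{j\in V_k}x_ju_j .
$$

Grouping the nodes of $V_k$ by parent shows that $\sum_{j\in V_k}x_{j'}u_j=E_{k-1}$, and hence

$$
E_k-E_{k-1}=\sum_{j\in V_k}u_j^2 .
$$

The $E_k$ are therefore positive and nondecreasing. The Cauchy–Schwarz inequality gives $E_k^2\le\lambda^2w(V_k)(E_k-E_{k-1})$, so that

$$
\sum_{k=1}^h\frac1{w(V_k)}\le\lambda^2\sum_{k=1}^h\Bigl(\frac1{E_{k-1}}-\frac1{E_k}\Bigr)\le\frac1{(1-\lambda^{-2})x_o^2}.\tag{9}
$$

The shells add like resistors in series, as in the inequality of Nash-Williams [13]. A second use of Cauchy–Schwarz gives $1-x_o^2\ge\sum_{k=1}^h w(V_k)\ge(1-\lambda^{-2})h^2x_o^2$, which is (8).

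The argument did not use positivity of $\mathbf v$. Equation (8) therefore holds for every real eigenvector of $\mathbf B$ with $|\lambda|>1$, including those used for community detection [3].

It does fail for complex eigenvalues. Take a bipartite network with degrees 3 and 6 and arbitrarily large girth, such as a finite cover of $K_{3,6}$. Among vectors supported on the nodes of degree 3, those with $\mathbf A\mathbf x=0$ form a subspace of at least half the dimension. The projector onto it has a diagonal element of at least $\frac12$, so some unit vector in it has $x_o^2\ge\frac12$. This vector satisfies $\mathbf H(\mathrm i\sqrt2)\mathbf x=0$, and (5) turns it into an eigenvector of $\mathbf B$.

### B. Sets of nodes

From here on $\mathbf v$ is the leading eigenvector. Let $K_{ij}=\lambda^{-\operatorname{dist}(i,j)}$ when the distance is at most $h$, and $K_{ij}=0$ otherwise. We will show that if $g$ is large and $T$ has $t\le\lambda^{g/20}$ nodes, then every nonnegative vector $\mathbf a$ supported on $T$ satisfies

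$$
(\mathbf a^T\mathbf x)^2\le\frac C{g^2}\,\mathbf a^T\mathbf K\mathbf a.\tag{10}
$$

Both $C$ and the required size of $g$ depend on $z$ alone.

Put $r=\lfloor(g-3)/4\rfloor$, and let $G'$ be the subnetwork induced by the nodes within distance $r$ of $T$. Breadth-first search from $T$ covers $G'$ with $t$ disjoint trees of depth at most $r$. Since $4r+2<g$, no additional edge has both ends in one tree, and at most one joins any two trees.

Let $Q$ consist of $T$ together with the tree paths from the ends of these additional edges to their roots. Then $|Q|\le t^2r\le\lambda^{h/4}$ for large $g$. The rest of $G'$ consists of trees hanging from $Q$. A nonbacktracking walk in $G'$ that leaves $Q$ cannot return, and no such walk takes more than $2r$ steps outside $Q$.

Now cut a nonbacktracking walk of length $\ell\ge h$ in $Q$ into $\lceil\ell/h\rceil\le2\ell/h$ pieces of length at most $h$, a device also used in [14]. Each piece is determined by its endpoints, so there are at most $|Q|^{2\ell/h}\le\lambda^{\ell/2}$ such walks from a given node. Let $\mathbf A_\ell$ be the symmetric matrix counting nonbacktracking walks of length $\ell$ in $G'$. It follows that $\mathbf W(y)=\sum_{\ell\ge0}y^{-\ell}\mathbf A_\ell$ converges for all $y\ge\lambda$, and that for large $g$

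$$
\sum_{\ell>h}\lambda^{-\ell}\,\mathbf a^T\mathbf A_\ell\,\mathbf a\le|\mathbf a|^2\sum_{\ell>h}\lambda^{-\ell/2}\le|\mathbf a|^2.\tag{11}
$$

The walks with $\ell\le h$ contribute at most $\mathbf a^T\mathbf K\mathbf a$, which is itself at least $|\mathbf a|^2$. Hence $\mathbf a^T\mathbf W(\lambda)\mathbf a\le2\,\mathbf a^T\mathbf K\mathbf a$.

Let primes denote the matrices of $G'$. The standard recurrences $\mathbf A_2=\mathbf A'^2-\mathbf D'$ and $\mathbf A_{\ell+1}=\mathbf A'\mathbf A_\ell-(\mathbf D'-\mathbf I)\mathbf A_{\ell-1}$ for $\ell\ge2$ [15] give

$$
\mathbf H'(y)\mathbf W(y)=(y^2-1)\mathbf I.\tag{12}
$$

So $\mathbf H'(y)$ is invertible for all $y\ge\lambda$. It is positive definite for large $y$, and hence throughout this range.

We also need a bound on $\mathbf x$ that does not involve the degrees. By (5), every edge has $x_i^2+x_j^2\le(\lambda+1)^2(v_{i\to j}^2+v_{j\to i}^2)$. Since $\mathbf v$ is nonnegative we have $|\mathbf v|\le|\mathbf x|=1$, and summing over edges gives $\mathbf x^T\mathbf D\mathbf x\le(\lambda+1)^2$. Combined with $\mathbf x^T\mathbf H(\lambda)\mathbf x=0$, this gives $\sum_{\text{edges}}x_ix_j\le\lambda+1$.

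Finally, let $f_i=\max(0,1-\operatorname{dist}(i,T)/r)$ and $\phi_i=f_ix_i$. Using first $\mathbf D'\le\mathbf D$ and then $\mathbf H(\lambda)\mathbf x=0$,

$$
\boldsymbol\phi^T\mathbf H'(\lambda)\boldsymbol\phi\le\boldsymbol\phi^T\mathbf H(\lambda)\boldsymbol\phi=\lambda\sum_{\text{edges}}x_ix_j(f_i-f_j)^2\le\frac{\lambda(\lambda+1)}{r^2}.
$$

Cauchy–Schwarz in the inner product defined by $\mathbf H'(\lambda)$, together with (12), now yields

$$
(\mathbf a^T\mathbf x)^2=(\mathbf a^T\boldsymbol\phi)^2\le\frac{\lambda}{(\lambda-1)r^2}\,\mathbf a^T\mathbf W(\lambda)\mathbf a,\tag{13}
$$

and (10) follows.

### C. Inverse participation ratio

Equation (8) already gives $S=O(g^{-2})$. Obtaining the constant in (2) takes two further steps. Let $o$ be a node of highest centrality, and let $T$ be the set of nodes with $x_j^2>g^{-3}$, so that $t\le g^3$.

The first step shows that the weight forced into the shells around $o$ lies outside $T$. For $j\in V_k$ let $p_j=\lambda^{1-k}v_{j\to j'}/x_o$. These numbers sum to one over $V_1$, and for $k<h$ each is the sum of the values on its children. They are therefore the probabilities with which a random outward path $o=j_0,j_1,\dots,j_h$ visits each node.

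Along this path put $R_k=\lambda^kx_{j_k}/x_o$. Then $R_0=1$, and (5) gives $R_k-R_{k-1}=(1-\lambda^{-2})\lambda^{2k}p_{j_k}>0$. Rearranging,

$$
x_{j_k}^2=(1-\lambda^{-2})\,x_o^2\,\frac{p_{j_k}}{\theta_k},\qquad\theta_k=\frac{R_k-R_{k-1}}{R_k^2},
$$

and $\sum_k\theta_k\le1$ by the same telescoping as in (9). If $Y$ of the nodes $j_1,\dots,j_h$ lie outside $T$, the sum of $1/\theta_k$ over those nodes is at least $Y^2$. Averaging over paths gives $1-w(T)\ge(1-\lambda^{-2})x_o^2\langle Y\rangle^2$.

By (5) we have $\lambda v_{j\to j'}\le x_j\le x_o$, so $p_j\le\lambda^{-k}$. Hence $\langle Y\rangle\ge h-\sum_{k\ge1}\min(1,t\lambda^{-k})=h-O(\ln g)$, and

$$
w(T)\le1-\bigl(\tfrac14-o(1)\bigr)(1-\lambda^{-2})\,g^2x_o^2.\tag{14}
$$

The second step shows that little of the weight of $T$ lies on nodes with centrality much above $x_o/\lambda$. Let $U$ be the set of $j\in T$ with $x_j>(1+1/g)\,x_o/\lambda$. For $j\in U$ and any neighbor $i$ we have $v_{i\to j}\le x_o/\lambda<x_jg/(g+1)$, so (5) gives $x_j\le(g+1)\lambda v_{j\to i}$.

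Now apply (7) around a node $i\in U$. It shows that the nodes of $U$ in any one shell contribute at most $(g+1)x_i$ to $\sum_{j\in U}K_{ij}x_j$. All those beyond distance $L=\lceil3\log_\lambda g\rceil$ together contribute at most $t\lambda^{-L-1}x_o\le x_i$. Thus $\sum_{j\in U}K_{ij}x_j\le[2+(g+1)L]\,x_i$. Taking $\mathbf a$ in (10) to be the restriction of $\mathbf x$ to $U$, we get $w(U)=O(g^{-1}\ln g)$.

Splitting the sum that defines $S$ among $U$, $T\setminus U$, and the remaining nodes,

$$
S\le x_o^2\,w(U)+(1+1/g)^2\,\frac{x_o^2}{\lambda^2}\,w(T)+g^{-3}.
$$

The first term is $O(g^{-3}\ln g)$ by (8). For the second, we multiply (14) by $x_o^2$ and maximize over $x_o^2$, which gives $x_o^2w(T)\le(1+o(1))/[(1-\lambda^{-2})g^2]$. Since $\lambda\ge z$, this proves the second bound in (2).

### D. Networks of bounded degree

Suppose first that all degrees are at most $z^2+1\le\lambda^2+1$. In proving (3) we may assume that $g$ is large and $t\le\lambda^{g/20}$, since otherwise it holds trivially for large enough $C$. For $y>\lambda$,

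$$
\frac{\mathbf H'(y)}y-\frac{\mathbf H'(\lambda)}\lambda=(y-\lambda)\Bigl(\mathbf I-\frac{\mathbf D'-\mathbf I}{y\lambda}\Bigr)\succeq\frac{(y-\lambda)^2}y\,\mathbf I .
$$

Because $\mathbf H'(\lambda)$ is positive definite, (12) gives $\|\mathbf W(y)\|\le y^2/(y-\lambda)^2$.

Choose $L=1+\lfloor\log_\lambda t\rfloor$ and $y=\lambda(1+1/L)$. For $\ell\le L$ we have $\lambda^{-\ell}\le e\,y^{-\ell}$, so walks of these lengths contribute at most $e(L+1)^2|\mathbf a|^2$ to $\mathbf a^T\mathbf W(\lambda)\mathbf a$. Walks with $L<\ell\le h$ contribute at most $t\lambda^{-L}|\mathbf a|^2\le|\mathbf a|^2$, and longer ones are covered by (11). Taking $\mathbf a$ in (13) to be the restriction of $\mathbf x$ to $T$ proves (3).

Now suppose that all degrees are at most $d=b+1$, with $b>z^2$. We show that the $t$-th largest centrality satisfies

$$
x_{(t)}^2\le C\,t^{\gamma-1}/g^2.\tag{15}
$$

For $t>g^{2/\gamma}$, or for bounded $g$, this follows from $x_{(t)}^2\le1/t$. Otherwise let $T$ be the top $t$ nodes and put $L=\lceil2\log_bt\rceil$.

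We thin $T$ by the usual ball-growing procedure [16]. Pick a remaining node, and find the least integer $s\ge0$ such that the number of remaining nodes within distance $(s+1)L$ of it is at most twice the number within distance $sL$. Necessarily $s\le\log_2t$. Set the inner group aside as a cluster, discard the rest of the outer group, and repeat. The clusters contain at least $t/2$ nodes in all, and they are more than $L$ apart. Each lies in a ball of radius $O(\ln^2g)$. For large $g$ this ball is a tree, and distances in it are distances in the network.

We count close pairs in a cluster by an argument like that of Naor and Tao [17]. Root the tree at a leaf, so that every node has at most $b$ children. Traversed from a suitable end, a path of length $\ell$ goes up for at least $\ell/2$ steps and then down. There are at most $2b^{\ell/2}$ such paths from a given node. For $\ell\le L$, the clusters therefore contain at most $4tb^{\ell/2}$ ordered pairs at distance $\ell$. If $\mathbf a$ is the indicator vector of their union, then

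$$
\mathbf a^T\mathbf K\mathbf a\le4t\sum_{\ell\le L}(\sqrt b/z)^\ell+t^2z^{-L}\le C\,t^{1+\gamma}.
$$

Since $\mathbf a^T\mathbf x\ge tx_{(t)}/2$, Eq. (10) gives (15).

Summing (15) gives the bound on $w(T)$ in (4). It also gives

$$
S\le Cg^{-4}\sum_{t\le g^{2/\gamma}}t^{2\gamma-2}+\sum_{t>g^{2/\gamma}}t^{-2}.
$$

The cases $\gamma<\frac12$, $\gamma=\frac12$, and $\gamma>\frac12$ are the three cases of (4).

## III. Localized networks

We now construct networks that meet these bounds. As in [9,10], they are made from symmetric trees by making connections at the leaves, and as in [10] we avoid short loops by the switching method of Erdős and Sachs [18]. There are two differences. We let the branching vary with depth, which shapes the centrality. We also use the eigenvector itself to count the walks that obstruct the switching, which gives a girth asymptotically twice the depth and leads to the sharp constants.

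### A. Trees with joined leaves

Take a tree of depth $m$ in which each node at depth $k-1$ has $b_k\ge1$ children, with $b_1\ge2$. Level $k$ then has $N_k=b_1\cdots b_k$ nodes, and $N_0=1$. We will join the leaves by a $c$-regular graph, where $c\ge1$ and $cN_m$ is even. For $y>1$ define

$$
q_k(y)=\frac{y^{2k}}{N_k},\qquad R_k(y)=1+(1-y^{-2})\sum_{l=1}^kq_l(y),\qquad\Delta_k(y)=\frac{y+1}c\,q_k(y)-R_k(y).
$$

Suppose that $g\ge3$ and that for some $\zeta\ge z$ and $\delta\ge0$

$$
0\le\Delta_m(\zeta)\le\delta,\qquad(\zeta/z)^{2m}\ge1+2\delta,\qquad N_m>\frac{2(\zeta+1)}{\zeta-1}\,\zeta^{g+1}.\tag{16}
$$

We show that the leaves can then be joined so that the girth is at least $g$ and $z\le\lambda\le\zeta$. Moreover, if the centrality is rescaled to equal 1 at the root, its value $x_k$ on level $k$ satisfies

$$
\frac1{q_k(\zeta)}\le N_kx_k^2\le(1+2\delta)\,\frac{R_k(\zeta)^2}{q_k(\zeta)}.\tag{17}
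$$

We use this scaling for the rest of the section and write $Z=\sum_kN_kx_k^2$.

To find the eigenvalue, we regroup the sum in $R_m$ to get

$$
-\frac{\Delta_m(y)}{q_m(y)}=1-\frac{y+1}c+\sum_{l=0}^{m-1}\Bigl(\frac{N_m}{N_l}-\frac{N_m}{N_{l+1}}\Bigr)y^{-2(m-l)} .
$$

Every term on the right is nonincreasing in $y$, and the $l=0$ term is $(1-1/b_1)/q_m(y)$. At $y=\zeta$ the total lies between $-\delta/q_m(\zeta)$ and zero. Lowering $y$ until $(\zeta/y)^{2m}=1+2\delta$ raises the $l=0$ term by at least $\delta/q_m(\zeta)$. So $\Delta_m$ has a zero $\lambda$ with $1\le(\zeta/\lambda)^{2m}\le1+2\delta$, and $\lambda\ge z$ by (16).

Set $x_k=\lambda^{-k}R_k(\lambda)$, and define $\mathbf v$ by the second equation in (5), so that the first holds automatically. An edge pointing up from level $k$ then has value $\alpha_k=\lambda^{k-1}/N_k$, and an edge between two leaves has value $\eta=x_m/(\lambda+1)$. Equation (1) holds provided the values entering each node sum to its centrality. This requires $b_1\alpha_1=1$ at the root, $b_{k+1}\alpha_{k+1}=\lambda\alpha_k$ on the interior levels, and $c\eta=\lambda\alpha_m$ at the leaves. The first two conditions are identities, and the last is $\Delta_m(\lambda)=0$.

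The downward values are positive, by (1) and induction from the root. Hence $\mathbf v$ is positive and is the leading eigenvector, whichever $c$-regular graph joins the leaves. Finally $N_kx_k^2=R_k(\lambda)^2/q_k(\lambda)$ and $1\le R_k(\lambda)\le R_k(\zeta)$, which gives (17).

It remains to arrange the girth. Suppose the leaves are joined by any graph $F$ with degrees at most $c$. The same edge values then satisfy $\mathbf B\mathbf v\le\lambda\mathbf v$. Every edge leaving a leaf has value at least $\eta/\lambda$, and the values entering a leaf sum to at most $(\lambda+1)\eta$. Since $\mathbf B^{\ell-1}\mathbf v\le\lambda^{\ell-1}\mathbf v$, at most $(\lambda+1)\lambda^\ell\le(\zeta+1)\zeta^\ell$ nonbacktracking walks of length $\ell$ run from leaves to a given leaf. By (16), fewer than $N_m/2$ leaves are therefore within distance $g$ of any given leaf.

Choose $F$ to have as many edges as possible, subject to the whole network having no loop shorter than $g$. Suppose $F$ is not $c$-regular. By parity there are leaves $i$ and $j$ that each lack an edge, where $i=j$ is allowed if that leaf lacks two. Some leaf $i^*$ is farther than $g$ from both. It has $c$ neighbors in $F$, since otherwise we could add the edge $ii^*$. Let $j^*$ be one of them, and note that it is at distance at least $g$ from both $i$ and $j$.

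Replace the edge $i^*j^*$ by $ii^*$ and $jj^*$. A loop using just one new edge is longer than $g$. A loop using both contains a path of old edges from $i^*$ to one of $i$, $j$, or $j^*$ that avoids the edge $i^*j^*$, and any such path has length at least $g-1$. We have thus enlarged $F$ without creating a short loop, a contradiction. So $F$ is $c$-regular.

In what follows, $q_k$, $R_k$, and $\Delta_k$ are evaluated at $\zeta$. We will always have $\zeta\to z$, $q_m=O(1)$, and $2m-g$ positive and of order $\ln g$. The last condition in (16) then holds for large $g$. Also $q_m\ge c/(\zeta+1)$ because $\Delta_m\ge0$, and $N_m\le n\le(m+1)N_m$. Hence $n=z^{(1+o(1))g}$.

### B. Networks with two degrees

Let $1\le c<z$ and $b=d-1>z^2$. Put $M=\lceil g/2\rceil$ and $\zeta=ze^{1/\sqrt M}$, and fix a constant $P\ge1$. Write $a_k=1/q_k$, so that $a_k=a_{k-1}b_k/\zeta^2$. We take $b_1=c+1$, which makes $cN_m$ even, and continue in three stages.

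1. Take $b_k=b$ up to the first level $\ell$ at which $a_\ell\ge PM^2$. This gives $\ell=O(\ln M)$.
2. For $\ell<k\le M$, take $b_k=c$ if this leaves $a_k\ge M$, and $b_k=b$ otherwise.
3. Take $b_k=c$ up to the first level $m>M$ at which $\Delta_m\ge0$.

Every degree in the resulting network is $c+1$ or $d$. Since $c/\zeta^2<1/z$, induction gives

$$
a_k\le\max(a_\ell z^{\ell-k},\,bM)\quad(k\ge\ell),\qquad a_k\ge M\quad(\ell\le k\le M).\tag{18}
$$

The $q_k$ decrease geometrically in the first stage and are at most $1/M$ in the second. So $R_M=O(1)$, and for large $M$ we have $q_M\asymp1/M$ and $-R_M\le\Delta_M<0$.

In the third stage $q_k$ grows by the factor $\zeta^2/c$ per level, and

$$
\Delta_k-\Delta_{k-1}=\kappa q_k,\qquad\kappa=(\zeta+1)\Bigl(\frac1c-\frac1\zeta\Bigr),
$$

where $\kappa$ is bounded away from zero. The stage therefore ends, and it lasts at least of order $\ln M$ levels because $q_m\ge c/(\zeta+1)$. Moreover $\kappa q_{m-1}\le\Delta_{m-1}-\Delta_M\le R_M$. It follows that $q_m$, $\Delta_m\le\kappa q_m$, and $R_m\le(\zeta+1)q_m/c$ are all bounded independently of $P$, and that $m-M\asymp\ln M$.

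Thus (16) holds with $\delta=O(1)$, and (17) becomes

$$
a_k\le N_kx_k^2\le Ca_k,
$$

with $C$ independent of $P$. Level $\ell$ contributes at least $PM^2$ to $Z$. By (18), all levels deeper than $\ell+s$ together contribute at most $C(Pz^{-s}+1)M^2$. For large enough constants $P$ and $s$, levels $0$ to $\ell+s$ therefore carry a fraction at least $1-\epsilon$ of the weight. They form a tree of $O(b^\ell)$ nodes. Since $b^{\gamma\ell}=(b/z^2)^\ell\asymp a_\ell\asymp g^2$, this is $O(g^{2/\gamma})$ nodes.

The same estimates give $Z\asymp g^2$, and hence

$$
S\ge\frac1{Z^2}\sum_{k\le\ell}\frac{a_k^2}{N_k}\asymp g^{-4}\sum_{k\le\ell}(b/z^4)^k ,
$$

which has the order shown in (4) in all three cases. This completes the proof of result (3).

When $c\ge2$, the levels at least double in size, so there are at most $2N_M=o(n)$ nodes of degree $d$. Almost every node then has degree $c+1$, as stated in the introduction.

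### C. Networks with hubs

In the networks just constructed, the root has weight $1/Z\asymp g^{-2}$. Taking $c=1$ and any $b>z^2$ therefore attains the order of the first bound in (2), for every $z$.

For the second bound, we attach $\lfloor\lambda^2Z\rfloor$ new nodes of degree one to the root. This adds only zero eigenvalues to $\mathbf B$, and it changes neither the girth nor the existing centralities. Each new node has centrality $1/\lambda$, so the sum of squares at most doubles and

$$
S\ge\frac{\lfloor\lambda^2Z\rfloor\,\lambda^{-4}}{(2Z)^2}=\frac{1-o(1)}{4z^2Z}.\tag{19}
$$

This is again of order $g^{-2}$.

Both constants in (2) are attained if we can achieve

$$
Z\le\bigl(\tfrac14+o(1)\bigr)(1-z^{-2})\,g^2.\tag{20}
$$

We now do this when $z^2$ is an integer. The derivation of (8) suggests the design: almost all levels should have the same weight, so that $1/R_k$ falls linearly with $k$.

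Take $c=1$ and fix $0<\epsilon<\frac14$. Fix integers $J_0$ and $J$ with $z^{2J_0}\ge4/\epsilon$ and $J\ge J_0z^{2J_0}/\epsilon$. Let $M$ be the least multiple of $J$ that is at least $g/2$, and put

$$
\zeta=z(1+2\epsilon)^{1/(2M)},\qquad\rho(s)=\frac1{1-(1-\epsilon)s},\qquad\tau_k=\frac{\rho'(k/M)}{(1-\zeta^{-2})M}.
$$

Note that $\rho'=(1-\epsilon)\rho^2$ and $\rho(1)=1/\epsilon$. The increasing sequence $\tau_k$ is our target for $q_k$.

Divide levels $1$ to $M$ into blocks of length $J$. In the block following level $k$, let $b_{k+1}$ be the least even integer that is at least

$$
X_k=z^{2J_0}(\zeta/z)^{2J}\,q_k/\tau_k .
$$

Let the next $J_0-1$ branching numbers be 1, and let the remaining ones be $z^2$. Then $q_{k+J}=\tau_kX_k/b_{k+1}$.

If $q_k\ge\tau_k/2$, then $X_k\ge2/\epsilon$, and so $(1-\epsilon)\tau_k\le q_{k+J}\le\tau_k$. For large $M$ this hypothesis holds at $k=0$, where $q_0=1$. It passes from each block to the next because $\tau_{k+J}/\tau_k=1+O(1/M)$.

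Within a block $q_l$ is increasing, so $q_l\le\tau_k\le\tau_{l-1}$. Summing gives $R_l\le\rho(l/M)$ for $l\le M$. In the other direction, $q_l\ge(1-o(1))z^{-2J_0}q_{k+J}$ on the first $J_0$ levels of the block, and $q_l\ge(1-o(1))q_{k+J}$ on the rest. The sum of $R_l^2/q_l$ over one block is therefore at most

$$
(1+o(1))\,\rho(k/M)^2\,\frac{J+J_0z^{2J_0}}{(1-\epsilon)\tau_k}\le(1+o(1))\,\frac{1+\epsilon}{(1-\epsilon)^2}\,(1-z^{-2})\,MJ.\tag{21}
$$

We finish the tree with one level of branching $b^*$ followed by $s$ levels of branching 1, so that $m=M+1+s$. Summing the geometric series in $R_m$ gives

$$
\Delta_m=R_M\Bigl(\frac X{b^*}-1\Bigr),\qquad X=\frac{q_M(\zeta^{2s+3}+1)}{R_M}.
$$

Choose the least $s\ge0$ with $X\ge1+\epsilon^{-2}$, and take $b^*=\lfloor X\rfloor$. Since $R_M\le1/\epsilon$, this gives $0\le\Delta_m\le\epsilon$.

For fixed $\epsilon$ we have $q_M\asymp1/M$. Hence $s\asymp\ln M$, the quantities $b^*$, $q_m$, and $R_m$ are bounded, and the final levels add only $O(M)$ to $\sum_lR_l^2/q_l$. Also $N_m$ is even, because $b_1$ is. So (16) holds with $\delta=\epsilon$, and (17) and (21) give

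$$
Z\le(1+o(1))\,\frac{(1+2\epsilon)(1+\epsilon)}{(1-\epsilon)^2}\,(1-z^{-2})M^2 .
$$

Letting $\epsilon$ tend to zero sufficiently slowly as $g$ grows proves (20). This completes the proof of result (1).

## IV. Conclusions

We have determined the worst-case localization of nonbacktracking centrality in networks with large girth and leading eigenvalue at least $z>1$. No arrangement of hubs can keep the inverse participation ratio from vanishing, but it may vanish only as $1/g^2$. Once degrees above $z^2+1$ are allowed, nearly all of the weight can collect on a number of nodes polynomial in $g$.

The mechanism differs from localization on cliques and other dense subgraphs [1,6,7]. In our examples the set holding the weight is a tree, whose own nonbacktracking eigenvalues are all zero, and its centrality is sustained entirely by long loops. Forbidding walks to close loops of any fixed length, as proposed in [19], changes no walk count in these networks once the girth exceeds that length.

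Our examples are designed, and we make no claim that such structures are typical of random or empirical networks. We have also not determined the best constants in (2) when $z^2$ is not an integer, or the best exponential rate of spreading below the threshold. It would be interesting to know whether a spectral gap, combined with large girth, rules out localization of this kind.
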